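# Nearly Tight Limits of Binary Jensen-Shannon Generalization Bounds for Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary Jensen-Shannon bounds of Dong et al. (2025) control the population risk through the information carried by the hypothesis, by a single loss value, or by a binarized loss value. Only the last version is exactly tight in general. We ask how small the others can become when the learning algorithm is designed in their favor. For the linear loss on the Euclidean unit ball in dimension $d\ge n$, we answer this question up to factors logarithmic in the sample size $n$. Over all learners with outputs in the ball, the best worst-case excess risk that the bound certifies is $n^{-1/2}$ with the binarized loss, $n^{-2/5}$ with the loss rounded to three levels, $n^{-1/3}$ with the unrounded loss, and $n^{-1/4}$ with the hypothesis. The main step is to show that expected excess risk $\varepsilon$ forces single-loss information $\widetilde\Theta((n\varepsilon^2)^{-2})$, the square of the amount forced into the hypothesis or into a loss difference. The learner attaining this value works for every convex Lipschitz generalized linear loss on the ball, in every dimension.

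## 1. Introduction

An information-theoretic generalization bound measures how much an observation of the learner reveals about which samples were used for training. Successive works have shrunk this observation from the hypothesis (Steinke & Zakynthinou, 2020) to a loss difference or a single loss value (Wang & Mao, 2023). Dong et al. (2025) round the loss at random to one bit and obtain an identity for the expected population risk. They also give bounds of the same form for the unrounded loss and for the hypothesis conditioned on one sample (SICIMI).

Their argument for binarization uses an example of Haghifam et al. (2023), in which the single-loss information of gradient descent on a linear loss does not vanish. This leaves two questions. Could a better learner make the unrounded bound tight? Would rounding to three or more levels serve equally well?

Existing lower bounds for all learners do not answer these questions. Excess risk $\varepsilon$ forces information of order $1/(n\varepsilon^2)$ per sample into the hypothesis (Attias et al., 2024), and at the optimal sample size also into the loss differences (Yueksel, 2026). Neither observation can be recovered from one loss value. Indeed, we show that this tradeoff is false for a single loss.

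In this paper, we determine the correct tradeoff for the linear loss on the unit ball. Learners are always proper, and risks are taken in expectation. Our contributions are as follows:

- For $d\ge n$, we bound from below the single-loss information of every accurate learner, both unrounded and after rounding to an odd number of levels (Theorem 3.2). The unrounded information is $\Omega(1)$ for every rate-optimal learner.
- We construct one learner that matches these bounds up to $\log^{10}n$, for all data distributions, all dimensions and all convex Lipschitz generalized linear losses on the ball (Theorem 3.3). This is the main technical result.
- We deduce the best rate that each bound can certify on the linear problem (Corollary 3.5). Passing from two levels to three already costs a power of $n$, whatever the learner.

**Table 1:** The linear problem with $d\ge n$ and $2/\sqrt n\le\varepsilon\le1/16$. The two middle rows are the new tradeoffs and are tight up to powers of $\log n$. The other rows are tight up to constants.

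| Observation | Least worst-case information per sample at excess risk $\varepsilon$ | Best certified excess risk |
|---|---|---|
| Binarized loss | $n^{-2}\varepsilon^{-2}$ | $n^{-1/2}$ |
| Three-level loss | $n^{-2}\varepsilon^{-3}$ | $n^{-2/5}$ |
| Unrounded loss | $n^{-2}\varepsilon^{-4}$ | $n^{-1/3}$ |
| Hypothesis (SICIMI) | $n^{-1}\varepsilon^{-2}$ | $n^{-1/4}$ |

## 2. Preliminaries

Logarithms are natural unless a base is shown. The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants. We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$.

### 2.1. Generalization Error

A learner maps $n$ i.i.d. samples from $\mu$ to a possibly random $W\in\mathbb B$. Let $L_n$ and $L_\mu$ be its expected empirical and population risks, and let $L^*=\min_{w\in\mathbb B}\mathbb E\,\ell(w,Z)$. It is an **$\varepsilon$-learner** if $L_\mu-L^*\le\varepsilon$ for every $\mu$.

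A loss is **generalized linear** if $\ell(w,z)=\phi_z(\langle w,x\rangle)$, where $x=x(z)\in\mathbb B$, and $\phi_z:\mathbb R\to\mathbb R$ is convex, $1$-Lipschitz and maps $[-1,1]$ into $[0,1]$. Rescaled logistic, hinge and absolute losses are examples. The **linear problem** is the case
$$z\in\mathbb B,\qquad \ell(w,z)=\tfrac12\big(1-\langle w,z\rangle\big).$$
This is the loss in Example 3.11 of Dong et al. (2025), halved, with the whole ball as instance space.

### 2.2. Supersample Setting

Draw i.i.d. samples $\widetilde Z_i^0,\widetilde Z_i^1\sim\mu$ and independent fair bits $U_i$ for $i\le n$, and train on the samples $Z_i=\widetilde Z_i^{U_i}$. Let $L_i^u=\ell(W,\widetilde Z_i^u)$. With independent $\tau_i\sim\mathrm{Unif}[0,1]$, the unbiased rounding of $L_i^0$ to $q+1$ levels is
$$L_i^{[q]}=\lfloor qL_i^0+\tau_i\rfloor/q,\qquad L_i^{[\infty]}=L_i^0 .$$
Binarization is the case $q=1$. We study
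$$\mathcal I_q=\frac1n\sum_iI(L_i^{[q]};U_i),\qquad 
\mathcal I_{\rm hyp}=\frac1n\sum_iI(W;U_i|\widetilde Z_i^0),\qquad 
\mathcal I_{\rm ld}=\frac1n\sum_iI(L_i^1-L_i^0;U_i).$$

### 2.3. Binary Jensen-Shannon Bounds

Let $d_{\rm JS}(u\|v)$ be the Jensen-Shannon divergence between $\mathrm{Bern}(u)$ and $\mathrm{Bern}(v)$, and let $d_{\rm JS}^{-1}(u,I)=\sup\{v\in[0,1]:d_{\rm JS}(u\|v)\le I\}$. Theorems 3.2 and 3.6 of Dong et al. (2025) state that
$$d_{\rm JS}(L_n\|L_\mu)\le\mathcal I_\bullet,\qquad\text{hence}\qquad L_\mu\le d_{\rm JS}^{-1}(L_n,\mathcal I_\bullet),\tag{1}$$
for $\bullet\in\{\mathrm{hyp},\infty\}$. The same holds for every $q$, because rounding preserves both risks and the range $[0,1]$. For $q=1$ and permutation-invariant learners, they show that the first inequality is an equality. The **best certified excess risk** is
$$\mathcal R_\bullet=\inf_{\text{learners}}\ \sup_\mu\ \big[d_{\rm JS}^{-1}(L_n,\mathcal I_\bullet)-L^*\big].$$

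## 3. Limits of Binary Jensen-Shannon Bounds

Our lower bounds rest on a known second-moment inequality, which Yueksel (2026) uses for loss differences. All proofs are in Appendix B.

**Lemma 3.1.** *If $U$ is a fair bit and $f(X)$ is square-integrable, then*
$$\big(\mathbb E[f(X)|U=0]-\mathbb E[f(X)|U=1]\big)^2\le8\,\mathbb E[f(X)^2]\,I(X;U).$$

### 3.1. A Lower Bound for Every Learner

**Theorem 3.2.** *Consider the linear problem with $d\ge n$ and $2/\sqrt n\le\varepsilon\le1/16$. There is a prior on $\mu$ under which every $\varepsilon$-learner satisfies, on average,*
$$\mathcal I_q\ge c\,\frac{\min\{1,q\varepsilon\}}{(n\varepsilon^2)^2}\qquad\text{for every even }q\text{ and for }q=\infty,$$
*as well as $\mathcal I_1\ge c/(n\varepsilon)^2$ and $\mathcal I_{\rm hyp},\mathcal I_{\rm ld}\ge c/(n\varepsilon^2)$.*

On the hard distributions, accuracy forces a generalization gap of order $1/(n\varepsilon)$, while the losses lie within $O(\varepsilon)$ of $1/2$ in root mean square. Binarization adds constant variance to such a loss. A grid containing $1/2$ adds variance only $O(\varepsilon/q)$, so the gap is easier to detect.

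### 3.2. A Matching Upper Bound

Training on only $\varepsilon^{-2}$ of the samples gives information $O(1/(n\varepsilon^2))$. This is optimal for the hypothesis, but for a single loss the smaller value in Theorem 3.2 is attainable.

**Theorem 3.3.** *For every generalized linear loss, every $d\ge1$ and $2/\sqrt n\le\varepsilon\le1$, there is a permutation-invariant $\varepsilon$-learner such that, for all $\mu$ and all $q\in\{1,2,\dots,\infty\}$,*
$$\mathcal I_q\le I(L_1^{[q]};U_1|\widetilde Z_1^0)\le C\log^{10}n\cdot\frac{\min\{1,q\varepsilon\}}{(n\varepsilon^2)^2}.$$

For fixed $\varepsilon\le 1/16$, the total information $\sum_iI(L_i^0;U_i)$ of this learner tends to zero uniformly in $\mu$ and $d$. On the linear problem with $d\ge n$, its total loss-difference information remains at least $c/\varepsilon^2$ for some $\mu$.

The other rows of Table 1 are attained by simple learners.

**Proposition 3.4.** *On the linear problem with $2/\sqrt n\le\varepsilon\le1$, some $\varepsilon$-learner has $\mathcal I_1\le C/(n\varepsilon)^2$ for all $\mu$. Another has $\mathcal I_{\rm hyp},\mathcal I_{\rm ld}\le C/(n\varepsilon^2)$ for all $\mu$.*

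### 3.3. Best Certified Rates

**Corollary 3.5.** *Consider the linear problem with $d\ge n$ and $n$ sufficiently large. For even $q$ and for $q=\infty$, let $r_q=\min\{(q/n^2)^{1/5},n^{-1/3}\}$. Then*
$$c\,r_q\le\mathcal R_q\le C\,r_q\log^2n,\qquad\mathcal R_1=\Theta(n^{-1/2}),\qquad\mathcal R_{\rm hyp}=\Theta(n^{-1/4}).$$

## 4. Attaining the Lower Bound

A stable learner changes its prediction at a sample by about $1/(n\varepsilon)$ when it trains on that sample. Noise of size $\varepsilon$ in every prediction would hide this change. However, isotropic noise of that size has norm $\varepsilon\sqrt d$ and leaves the ball. Noise built from the samples can be short, but it exposes the samples that built it.

We resolve this in two steps. First, we train a chain of students, each imitating a noisy copy of its predecessor and ignoring small errors. A sample influences a student only if the student and its predecessor disagree on that sample. Random mixing of the two then hides the influence. The mixing weights decay geometrically toward the start of the chain. Second, the earliest student in the mixture has a tiny weight, and we hide its samples with a mask built from correlated pairs of samples.

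### 4.1. The Learner

Let $C_0$ be a sufficiently large universal constant, and set
$$a=\varepsilon/8,\qquad\Lambda=4\log n,\qquad t=\sqrt{2\Lambda},\qquad K=\lceil(2\Lambda+6)\log_2n\rceil,$$
$$s=\frac aK,\qquad\sigma=\frac s{2t},\qquad\eta=\frac K{na},\qquad\kappa=\frac\eta s=\frac{K^2}{na^2},\qquad\gamma=C_0t^2\kappa .$$
Thus $\gamma=O(\log^5n/(n\varepsilon^2))$. In this section we assume $\gamma\le1/2$. This implies $n\ge C_0$, $K\le n$, $t\le n$ and $a\ge n^{-1/2}$.

**Step 1 (splitting).** Draw $\rho\in[1/2,1]$ with density $h(\rho)\propto(2\rho-1)^2(1-\rho)^2$. Keep each sample independently with probability $\rho$. Send each kept sample to a batch $R$ with probability $\gamma$, and otherwise to a uniformly random batch among $S_0,\dots,S_K$.

**Step 2 (chain).** For $k=0,\dots,K$, with independent $\xi_k\sim\mathcal N(0,I_d)$, compute
$$V_k=\arg\min_{w\in\mathbb B}\ \sum_{z\in S_k}f_k(w,z)+\frac{\|w\|^2}{2\eta},\qquad\widetilde V_k=V_k+\sigma\xi_k.$$
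Here $f_0=\ell$, and $f_k(w,z)=(|\langle w-\widetilde V_{k-1},x\rangle|-s)_+$ for $k\ge1$.

**Step 3 (mixing).** Let $\theta_2=0$ and $\theta_{K+1}=1$. For $3\le k\le K$, let $\theta_k=2^{k-K}(3+g_k/t)/4$ with independent standard normals $g_k$. Put
$$Y=\sum_{k=2}^K(\theta_{k+1}-\theta_k)V_k .$$

**Step 4 (mask).** Call two samples *neighbors* if their features satisfy $|\langle x,x'\rangle|\ge1/n$. Let $J$ consist of the members of $R$ that have a neighbor among the other members of $R$. With independent standard normals $\zeta_j$ and an independent $\omega$ of density $e^{-|\omega|}/2$, put
$$N=2^{-K}n^{\omega+\Lambda+1}\sum_{j\in J}\zeta_jx_j .$$

The output $W$ is the projection of $(Y+N)/(1+n^{-3})$ onto $\mathbb B$.

### 4.2. Accuracy

We also run the learner on $n-1$ samples with the same parameters, and call this the *base run*. Let $Z\sim\mu$ be a further independent sample, with feature $X$.

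**Lemma 4.1.** *On either $n$ or $n-1$ samples, $L_\mu-L^*\le\varepsilon$ and $\mathbb E|\langle W-V_0,X\rangle|\le\varepsilon$.*

### 4.3. Information in One Prediction

We use the divergences
$$D_\triangle(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ},\qquad D_\gamma(P\|Q)=\int\big(|dP-dQ|-\gamma\,dQ\big)_+ .$$
Let $Q$ be the law of the prediction $\langle W,X\rangle$ in the base run. Let $P_k$ and $P_R$ be its laws when $Z$ is inserted into $S_k$ or into $R$. Let $Q_+$ be its law in a run on $n$ samples independent of $Z$. Each lemma states what these laws are conditioned on.

**Lemma 4.2.** *Condition on $Z$, $\rho$, the base samples and their batch assignment. Then $\mathbb E\,D_\gamma(P_k\|Q)=O(n^{-2})$ for every $k$.*

**Lemma 4.3.** *Condition on $Z$ and $\rho$, and let $P'=(1-\rho\gamma)Q+\rho\gamma P_R$. Then $\mathbb E\,D_\triangle(P',Q)=O(\gamma^2)$.*

**Lemma 4.4.** *Condition on $Z$. Then $D_\triangle(Q,Q_+)=O(n^{-2})$.*

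The last lemma is the reason for randomizing $\rho$. Otherwise a prediction could reveal how many other samples were present.

## 5. Related Works and Limitations

Lower bounds for all learners in stochastic convex optimization were proved for mutual information by Livni (2023), for conditional mutual information by Attias et al. (2024), and for tracing by Voitovych et al. (2025). The closest work is Yueksel (2026), which treats noisy loss differences at the optimal sample size and notes that binary Jensen-Shannon bounds lie outside its theorem. The proof of Theorem 3.2 follows its recipe: the fingerprinting identity of Steinke & Ullman (2017), an operator-norm bound, and Lemma 3.1. The bounds on $\mathcal I_1$, $\mathcal I_{\rm hyp}$ and $\mathcal I_{\rm ld}$ are routine consequences, included for comparison. Our contribution is the single-loss tradeoff and, above all, its attainability.

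Theorem 3.3 borrows output perturbation (Chaudhuri et al., 2011), the stability of regularization (Bousquet & Elisseeff, 2002), privacy amplification by subsampling (Kasiviswanathan et al., 2011), and noisy teacher-student training (Papernot et al., 2017). The last of these protects the teacher's data but not the student's. Dwork & Feldman (2018) obtain dimension-free private prediction by adding noise to each answer, and Jain & Thakurta (2014) obtain dimension-free private learning with unconstrained outputs. Neither produces a hypothesis in the ball. Sefidgaran et al. (2025) avoid the known lower bounds by measuring the information of an auxiliary compressed model.

Our results have the following limitations. The lower bounds also hold in the worst case over convex Lipschitz problems, but Theorem 3.3 covers only generalized linear losses on the ball. We do not know whether general convex losses force more single-loss information. For finite $q>1$, the lower bound assumes that $q$ is even. The logarithmic factors are not optimized, and the learner is intended as a proof of attainability rather than a practical method.

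## 6. Conclusion

For the linear loss on the ball with $d\ge n$, we determined up to logarithmic factors how far the binary Jensen-Shannon bounds can be improved by the choice of learner. Observing one loss instead of the hypothesis improves the certified rate from $n^{-1/4}$ to $n^{-1/3}$. Rounding to three levels gives $n^{-2/5}$, and binarization gives the minimax rate.

## References

Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., and Roy, D. M. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 2011.

Dong, Y., Guo, H., Gong, T., Wen, W., and Li, C. Exactly tight information-theoretic generalization bounds via binary Jensen-Shannon divergence. *ICML*, 2025.

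Dwork, C. and Feldman, V. Privacy-preserving prediction. *COLT*, 2018.

Haghifam, M., Rodríguez-Gálvez, B., Thobaben, R., Skoglund, M., Roy, D. M., and Dziugaite, G. K. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*, 2023.

Jain, P. and Thakurta, A. (Near) dimension independent risk bounds for differentially private learning. *ICML*, 2014.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM Journal on Computing*, 2011.

Livni, R. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*, 2023.

Papernot, N., Abadi, M., Erlingsson, Ú., Goodfellow, I., and Talwar, K. Semi-supervised knowledge transfer for deep learning from private training data. *ICLR*, 2017.

Sefidgaran, M., Nadjahi, K., and Zaidi, A. Tighter CMI-based generalization bounds via stochastic projection and quantization. *NeurIPS*, 2025.

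Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017.

Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Voitovych, S., Haghifam, M., Attias, I., Dziugaite, G. K., Livni, R., and Roy, D. M. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.

Wang, Z. and Mao, Y. Tighter information-theoretic generalization bounds from supersamples. *ICML*, 2023.

Yueksel, H. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

## A. Prerequisite Definitions and Lemmas

Both $D_\triangle$ and $D_\gamma$ are $f$-divergences, so they are jointly convex and obey data processing. Both are at most $\|P-Q\|_1=\int|dP-dQ|$. For $\gamma\le1$, $D_\gamma$ is $2$-Lipschitz in each argument for this norm. We write $P\Phi$ for the image of $P$ under a channel $\Phi$.

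Pinsker's inequality and $D_{\rm KL}\le\chi^2$ give
$$\frac{(u-v)^2}2\le d_{\rm JS}(u\|v)\le\frac{(u-v)^2}{4m(1-m)},\qquad m=\frac{u+v}2.\tag{2}$$

**Lemma A.1.** *If $U$ is a fair bit and $P,Q$ are the laws of $X$ given $U=0,1$, then $D_\triangle(P,Q)/4\le I(X;U)\le D_\triangle(P,Q)/2$. Moreover, any four laws satisfy $D_\triangle(\pi_0,\pi_3)\le6\sum_{l=1}^3D_\triangle(\pi_{l-1},\pi_l)$.*

*Proof.* Let $y=(dP-dQ)/(dP+dQ)$. Then $I(X;U)=\frac12\int\psi(y)\,d(P+Q)$, where $\psi(y)=\sum_{l\ge1}y^{2l}/(2l(2l-1))$ lies between $y^2/2$ and $y^2$. For the second claim, $D_\triangle$ lies between $\int(\sqrt{dP}-\sqrt{dQ})^2$ and twice this quantity, so the triangle inequality in $L^2$ applies. □

**Lemma A.2.** *Let $\gamma\le1$ and $\delta=D_\gamma(P\|Q)$, for laws on $\mathbb R$. Then $D_\triangle(P,Q)\le\gamma^2+2\delta$. If $\|\Phi(y)-\Phi(y')\|_1\le2q|y-y'|$, then for every $y_0$,*
$$D_\triangle(P\Phi,Q\Phi)\le2q\gamma^2\int|y-y_0|\,dQ(y)+3\delta .$$

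*Proof.* We have $|P-Q|\le\gamma Q+\nu$ for a measure $\nu$ of mass $\delta$. Hence $D_\triangle(P,Q)\le\gamma\|P-Q\|_1+\delta$ and $\|P-Q\|_1\le\gamma+\delta$. The first inequality also holds for $P\Phi,Q\Phi$, by data processing for $D_\gamma$. Finally,
$$\|P\Phi-Q\Phi\|_1\le\int\|\Phi(y)-\Phi(y_0)\|_1\,|dP-dQ|\le2q\gamma\int|y-y_0|\,dQ+2\delta.\qquad\square$$

**Lemma A.3.** *Use the parameters of Section 4.1. Let $Q=\mathcal N(0,I_2)$ and $P=\mathcal N(m_1,v_1^2)\otimes\mathcal N(m_2,v_2^2)$, with $|m_l|\le10t\kappa$ and $|v_l-1|\le2\kappa$. Then $D_\gamma(P\|Q)\le8n^{-4}$.*

*Proof.* On the square $[-2t,2t]^2$, coordinate $l$ contributes
$$-\log v_l+\frac{y_l^2}2-\frac{(y_l-m_l)^2}{2v_l^2}=O(t^2\kappa)$$
to $\log(dP/dQ)$. For large $C_0$, this gives $|dP/dQ-1|\le\gamma$ on the square. Since $|m_l|+v_lt\le2t$, each law puts mass at most $4e^{-t^2/2}=4n^{-4}$ outside it. □

**Lemma A.4** (by integrating Theorem 4.4.5 of Vershynin, 2018). *An $n\times d$ matrix $M$ with independent centered entries in $[-2,2]$ satisfies $\mathbb E\|M\|_{\rm op}^2\le C(n+d)$.*

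## B. Omitted Proofs

### B.1. Proof of Lemma 3.1

Let $P,Q$ be the two conditional laws. Cauchy-Schwarz gives $(\int f\,d(P-Q))^2\le D_\triangle(P,Q)\int f^2\,d(P+Q)$. Apply Lemma A.1. □

### B.2. Proof of Theorem 3.2

Let $r=8\varepsilon\le1/2$ and $2b=r^{-2}-1$. Draw $p_1,\dots,p_d$ independently with $(1+p_j)/2\sim\mathrm{Beta}(b,b)$. Let $\mu$ be the product law on $\{\pm d^{-1/2}\}^d$ with mean $\bar z=p/\sqrt d$. Expectations in this proof include the prior and a uniformly random index $i$.

*The gap.* We have $\mathbb Ep_j^2=r^2$ and $\mathbb Ep_j^4=3/((2b+1)(2b+3))\le3r^4$. Thus $\mathbb E\|\bar z\|^2=r^2$, and Hölder's inequality gives $\mathbb E\|\bar z\|\ge\mathbb E|p_1|\ge r/\sqrt3$. Accuracy implies
$$\mathbb E\langle W,\bar z\rangle\ge\mathbb E\|\bar z\|-2\varepsilon\ge r(1/\sqrt3-1/4).$$
The posterior mean of $\bar z$ given the training set is $\sum_jZ_j/(n+2b)$, and $W$ is independent of $\bar z$ given that set. Therefore
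$$\Gamma:=\mathbb E\langle W,Z_i-\bar z\rangle=\frac{2b}n\,\mathbb E\langle W,\bar z\rangle\ge\frac1{40n\varepsilon}.$$

*Second moments.* The held-out sample is independent of $W$ given $\mu$, so $\mathbb E\langle W,\widetilde Z_i^{1-U_i}-\bar z\rangle^2\le1/d$. Applying Lemma A.4 to the rows $\sqrt d(Z_j-\bar z)$ gives
$$\mathbb E\langle W,Z_i-\bar z\rangle^2\le C\,\frac{n+d}{nd}.$$
Since $d\ge n$ and $1/n\le\varepsilon^2$, the variables $B^u=\langle W,\widetilde Z_i^u-\bar z\rangle$ and $A=1-2L_i^0=B^0+\langle W,\bar z\rangle$ satisfy
$$\mathbb E(B^u)^2\le C/n,\qquad\mathbb EA^2\le C\varepsilon^2.$$

*Information.* Suppose that $f$ is a function of $\mu$ and the observation, and that its means given $U_i=0$ and $U_i=1$ differ by at least $\Gamma$ on average. Apply Lemma 3.1 for each $(\mu,i)$, then Cauchy-Schwarz over $(\mu,i)$. The average information is at least $\Gamma^2/(8\mathbb Ef^2)$. We make the following choices.

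- For $\mathcal I_q$, take $f=1-2L_i^{[q]}$, whose conditional mean is $A$. If $q=\infty$, then $\mathbb Ef^2\le C\varepsilon^2$. If $q=1$, then $f^2=1$.
- If $q$ is even, this $f$ rounds $A$ to a grid of spacing $2/q$ containing $0$. Its conditional variance is at most $2|A|/q$, so $\mathbb Ef^2\le C(\varepsilon^2+\varepsilon/q)$.
- For $\mathcal I_{\rm hyp}$, use $I(W;U_i|\widetilde Z_i^0)=I(W,\widetilde Z_i^0;U_i)$ and take $f=B^0$.
- For $\mathcal I_{\rm ld}$, take $f=2(L_i^1-L_i^0)=B^0-B^1$, whose means differ by $2\Gamma$.

Substitution gives all the stated bounds. □

### B.3. Two Properties of the Learner

**Stability.** Let $V_k^+$ replace $V_k$ when $z$ is inserted into $S_k$. Earlier levels do not change. Adding the strong convexity inequalities at the two minimizers gives
$$\|V_k^+-V_k\|^2/\eta\le f_k(V_k,z)-f_k(V_k^+,z).$$
Since $f_k$ is nonnegative and $1$-Lipschitz on $\mathbb B$,
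$$\|V_k^+-V_k\|\le\eta,\qquad\text{and}\qquad V_k^+=V_k\ \text{ if }f_k(V_k,z)=0.\tag{3}$$

**The projection is rarely active.** Except with probability $5n^{-3}$, we have $|\omega|\le\Lambda$ and all $|g_k|,|\zeta_j|\le t$. On this event $\theta_k\in[2^{k-K-1},2^{k-K}]$ for $3\le k\le K+1$, so $Y$ is a convex combination of the $V_k$. Also $\|N\|\le2^{-K}n^{2\Lambda+2}t\le n^{-3}$. Hence
$$W=\frac{Y+N}{1+n^{-3}},\qquad\|W-Y\|\le2n^{-3}.\tag{4}$$
By the Lipschitz property of $D_\gamma$ and by Lemma A.1, it suffices to prove Lemmas 4.2 and 4.3 for $\langle Y+N,X\rangle$ in place of $\langle W,X\rangle$.

### B.4. Proof of Lemma 4.1

Let $n'\in\{n-1,n\}$, and let $V_{-1}$ be a population minimizer in $\mathbb B$. In a run on $n'+1$ samples, compare $V_k$ with $V_{k-1}$ in the objective at level $k$. The regularizers telescope, so
$$\sum_{k=0}^K\sum_{z\in S_k}\big[f_k(V_k,z)-f_k(V_{k-1},z)\big]\le\frac1{2\eta}.$$
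Given $\rho$, each sample enters $S_k$ with probability $p=\rho(1-\gamma)/(K+1)\ge1/(8K)$. By exchangeability, the conditional expectation of the left side is
$$(n'+1)\,p\sum_{k=0}^K\mathbb E\big[f_k(V_k^+,Z)-f_k(V_{k-1},Z)\,\big|\,\rho\big],$$
where the $V_k$ now come from the run on $n'$ samples and $V_k^+$ results from inserting $Z$. By (3),
$$\sum_{k=0}^K\mathbb E\big[f_k(V_k,Z)-f_k(V_{k-1},Z)\big]\le(K+1)\eta+\frac{4K}{n\eta}\le5a .$$
For $k\ge1$, we have $f_k(V_{k-1},Z)\le\sigma|\langle\xi_{k-1},X\rangle|$ and
$$|\langle V_k-V_{k-1},X\rangle|\le f_k(V_k,Z)+s+\sigma|\langle\xi_{k-1},X\rangle|.$$
It follows that
$$\big(\mathbb E\,\ell(V_0,Z)-L^*\big)+\sum_{k=1}^K\mathbb E|\langle V_k-V_{k-1},X\rangle|\le5a+K(s+2\sigma)\le7a.$$
Both terms on the left are nonnegative. By (4) and its failure probability, $\mathbb E|\langle W-V_0,X\rangle|$ exceeds the second term by at most $12n^{-3}\le a$. Both claims follow, since $\phi_z$ is $1$-Lipschitz and $8a=\varepsilon$. □

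### B.5. Proof of Lemma 4.2

For a feature $y$, let $\deg(y)$ be the probability that a fresh sample is a neighbor of $y$. We first show that the mask reaches the samples that influence level 2.

**Claim.** *In the base run, the probability that $f_2(V_2,Z)>0$ and $Z$ has no neighbor in $J$ is $O(n^{-2})$.*

Put $\nu=1/(4\kappa)\ge C_0t^2/2$, $\vartheta=\nu/(8n)$ and $H=\{y:\deg(y)\ge\vartheta\}$. The Chernoff bound gives $\Pr(\mathrm{Bin}(n,\vartheta)\ge\nu)\le(e/8)^\nu\le e^{-\nu}$. By union bounds, the following hold except with probability $O(n^{-2})$:

1. $|\langle\xi_l,y\rangle|\le t$ for $l\in\{0,1\}$, for $y=X$ and for every base feature $y$.
2. Every base sample with at least $\nu$ neighbors among the other base samples lies in $H$.
3. If at least $\nu$ base samples in $H$ are neighbors of $X$, then the neighbors of $X$ in $H$ have $\mu$-mass at least $\vartheta$.
4. $|R|\ge n\gamma/8$.

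The last item uses $\rho\ge1/2$ and $n\gamma\ge C_0t^2$.

The optimality conditions on the ball give $V_k=\sum_{j\in S_k}\alpha_jx_j$ with $|\alpha_j|\le\eta$. For $k\ge1$, a coefficient $\alpha_j$ is nonzero only if $|\langle V_k-\widetilde V_{k-1},x_j\rangle|\ge s$. Call the samples with $\alpha_j\ne0$ the *support* of level $k$.

Suppose that $k\in\{1,2\}$ and $|\langle V_k-\widetilde V_{k-1},y\rangle|\ge s$, where $y$ is $X$ or a base feature. Item 1 gives $|\langle V_k-V_{k-1},y\rangle|\ge s/2$. Hence $\sum_j|\langle x_j,y\rangle|\ge s/(2\eta)=2\nu$, where the sum is over the supports of levels $k-1$ and $k$. Non-neighbors contribute at most $1$ in total, and every term is at most $1$. So $y$ has at least $2\nu-2\ge\nu$ neighbors other than itself in these supports.

By item 2, the supports of levels 1 and 2 therefore lie in $H$. If $f_2(V_2,Z)>0$, the same argument applies to $y=X$ with $k=2$. Item 3 then shows that the neighbors of $X$ in $H$ have mass at least $\vartheta$.

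Now condition only on an $X$ with this property and on a batch assignment satisfying item 4. Take two disjoint blocks of $l=\lfloor|R|/2\rfloor$ positions in $R$. The first block contains a neighbor of $X$ in $H$, except with probability $e^{-\vartheta l}$. The second contains a neighbor of the first such sample, except with the same probability. That sample then belongs to $J$. Since $\vartheta l\ge C_0t^2/1024$, the claim follows.

We now bound $D_\gamma$. By convexity, we may condition on further variables that have the same law in both runs. Exceptional events of probability $O(n^{-2})$ contribute $O(n^{-2})$.

Condition on $\xi_0,\dots,\xi_{k-1}$. By (3), inserting $Z$ shifts the mean of the Gaussian $\widetilde V_k$ by at most $\eta/\sigma=2t\kappa$ standard deviations. Only its coordinate along this shift changes in law. Later levels depend on the insertion only through $\widetilde V_k$.

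*Case $k\le1$.* The vector $V_k$ does not appear in $Y$. Lemma A.3 and data processing give the result.

For $k\ge2$, condition also on $\omega$ and on the $g_j$ with $j\ne k$. We may assume $|\omega|\le\Lambda$ and $|g_j|\le t$. If $f_k(V_k,Z)=0$, the two runs coincide by (3), so assume $f_k(V_k,Z)>0$. Put $e_k=\langle V_k^+-V_k,X\rangle$, so that $|e_k|\le\eta$.

*Case $k\ge3$.* Condition also on $N$. Let $b_k=\langle V_{k-1}-V_k,X\rangle$ and
$$T=\theta_{k+1}\langle V_k,X\rangle+\theta_kb_k .$$
We may assume $|\langle\xi_{k-1},X\rangle|\le t$, which gives $|b_k|\ge s/2$. Then $T$ is Gaussian with standard deviation $2^{k-K}|b_k|/(4t)$. The insertion changes its mean by $e_k(\theta_{k+1}-\frac34 2^{k-K})$. This is at most $\frac54 2^{k-K}\eta$ in absolute value, or $10t\kappa$ standard deviations. The insertion multiplies the standard deviation by $|1-e_k/b_k|\in[1-2\kappa,1+2\kappa]$.

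*Case $k=2$.* Let $T=\theta_3\langle V_2,X\rangle+\langle N,X\rangle$. By the claim, we may assume that $X$ has a neighbor in $J$. Then $T$ is Gaussian with standard deviation at least $2^{-K}n^{\omega+\Lambda}\ge2^{-K}$. The insertion leaves its variance unchanged and shifts its mean by at most $2^{3-K}\eta$. This is at most $8\kappa$ standard deviations.

In the last two cases, $T$ is independent of $\widetilde V_k$. Moreover, $\langle Y+N,X\rangle$ is the same function of $T$, $\widetilde V_k$ and $\xi_{k+1},\dots,\xi_K$ in both runs. Lemma A.3 and data processing complete the proof. □

### B.6. Proof of Lemma 4.3

Condition also on the batch assignment, the samples in $S_0,\dots,S_K$, and all $\xi_k$ and $g_k$. This fixes $Y$ and $m=|R|$, while the members of $R$ remain i.i.d. It suffices to compare the laws of $\langle N,x\rangle$, where $X=x$. We may assume $m\ge2$, which fails with probability $O(n^{-2})=O(\gamma^2)$.

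Given the members of $R$, put $v=\sum_{j\in J}\langle x_j,x\rangle^2$. Then $\langle N,x\rangle$ has the law $G_v$ of $2^{-K}n^{\omega+\Lambda+1}\sqrt v\,\zeta$, with $\zeta$ standard normal. If $x$ has a neighbor in $J$, then $v\in[n^{-2},n]$. The factor $\sqrt v$ then amounts to shifting $\omega$ by at most $1$, so
$$e^{-1}G_1\le G_v\le e\,G_1 .$$

In the base run, let $u(x)$ and $u'(x)$ be the probabilities that $x$ has a neighbor in $R$ and in $J$, respectively. If $x$ has no neighbor in $R$, inserting it leaves $J$ unchanged. Otherwise $x$ has a neighbor in the new set $J$. Hence
$$P_R\le Q+e\,u(x)G_1,\qquad Q\ge e^{-1}u'(x)G_1 .$$
With the convention $0/0=0$, these inequalities give
$$D_\triangle(P',Q)\le\gamma^2\chi^2(P_R\|Q)\le\gamma^2\Big(2+2e^3\,\frac{u(x)^2}{u'(x)}\Big).\tag{5}$$

Let $l=\lfloor m/2\rfloor\ge m/3$ and $u_1(y)=1-(1-\deg y)^l$. Then
$$\tfrac12\min\{1,l\deg y\}\le u_1(y)\le\min\{1,l\deg y\},\qquad u(x)\le6u_1(x).$$
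Take two disjoint blocks of $l$ positions in $R$. If the first contains a neighbor of $x$, its earliest such member $y$ has law $\mu$ conditioned on being a neighbor of $x$. This member lies in $J$ whenever the second block contains a neighbor of $y$. Thus $u'(x)\ge u_1(x)\,\mathbb E_yu_1(y)$. By Jensen's inequality,
$$\frac{u(x)^2}{u'(x)}\le36\,u_1(x)\,\mathbb E_y\frac1{u_1(y)}\le72\Big(1+\int\frac{\mathbb 1\{y\text{ is a neighbor of }x\}}{\deg y}\,d\mu(y)\Big).$$
The neighbor relation is symmetric. By Tonelli's theorem, the last integral therefore has expectation at most $1$ over $x$. Since $X$ is independent of the other conditioned variables, averaging (5) proves the lemma. □

### B.7. Proof of Lemma 4.4

Given the number of kept samples, the output has the same law in both runs. Let $\pi_n$ and $\pi_{n-1}$ be the laws of this number, and let $\beta_n(j,\rho)$ be the binomial mass function. We have $\beta_n-\beta_{n-1}=(\rho/n)\,\partial_\rho\beta_n$. Integration by parts gives
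$$\pi_n(j)-\pi_{n-1}(j)=-\frac1n\int(\rho h)'\,\beta_n(j,\rho)\,d\rho .$$
By Cauchy-Schwarz,
$$\sum_j\frac{(\pi_n(j)-\pi_{n-1}(j))^2}{\pi_n(j)}\le\frac1{n^2}\int_{1/2}^1\frac{((\rho h)')^2}h\,d\rho .$$
The integral is a finite constant, because both zeros of $h$ are double. Data processing finishes the proof. □

### B.8. Proof of Theorem 3.3

Both learners below are permutation invariant. The first inequality of the theorem then follows from the independence of $U_1$ and $\widetilde Z_1^0$. By data processing, it suffices to treat $q=\infty$ and $q\le1/\varepsilon$.

*Case $\gamma\le1/2$.* Use the learner of Section 4.1, which is an $\varepsilon$-learner by Lemma 4.1. Given $Z$, let $\Phi$ map a prediction to the rounded loss at $Z$. For finite $q$, using a common $\tau$ shows that $\|\Phi(y)-\Phi(y')\|_1\le2q|y-y'|$.

Given $Z$ and $\rho$, the law of the prediction when $Z$ is a training sample is
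$$P=(1-\rho)Q+\rho\gamma P_R+\frac{\rho(1-\gamma)}{K+1}\sum_{k=0}^KP_k .$$
Replacing each $P_k$ by $Q$ gives $P'$. After averaging these laws over $\rho$, Lemma A.1 yields
$$I(L_1^{[q]};U_1|\widetilde Z_1^0)\le3\,\mathbb E\big[D_\triangle(P\Phi,P'\Phi)+D_\triangle(P'\Phi,Q\Phi)+D_\triangle(Q\Phi,Q_+\Phi)\big].$$

By convexity, the first term is at most the average over $k$ of $\mathbb E\,D_\triangle(P_k\Phi,Q\Phi)$, under the conditioning of Lemma 4.2. That conditioning fixes $y_0=\langle V_0,X\rangle$ in the base run. Lemmas A.2, 4.1 and 4.2 bound this term by $O(\gamma^2\min\{1,q\varepsilon\}+n^{-2})$.

The second term is $O(\gamma^2)$ by Lemma 4.3. For $q\le1/\varepsilon\le n$, it is also $O(n^{-2})$. Indeed, inserting $Z$ into $R$ leaves $Y$ unchanged, so by (4) the two rounded losses differ with probability $O(qn^{-3})$.

The third term is $O(n^{-2})$ by Lemma 4.4. Since $n^{-2}\le\gamma^2\varepsilon$ and $\gamma=O(\log^5n/(n\varepsilon^2))$, the bound follows.

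*Case $\gamma>1/2$.* Here $n\varepsilon^2=O(\log^5n)$. Minimize $\sum_i\ell(w,Z_i)+\|w\|^2/(2\eta')$ over $\mathbb B$, with $\eta'=1/(n\varepsilon)$. The argument of Appendix B.4, with one batch and $p=1$, bounds the excess risk by $\eta'+1/(2n\eta')\le\varepsilon$. As in (3), replacing one sample moves the output by at most $2\eta'$. Lemma A.1 bounds the information by $\min\{1,2q/(n\varepsilon)\}$. In this range of $n\varepsilon^2$, that is at most the claimed bound. □

### B.9. Proof of Proposition 3.4

Let $\bar Z$ be the training mean, let $\bar z=\mathbb EZ$, and put $W=\bar Z/(\|\bar Z\|+\varepsilon)$. We have $\langle W,\bar Z\rangle\ge\|\bar Z\|-\varepsilon$, $\mathbb E\|\bar Z\|\ge\|\bar z\|$ and $\mathbb E\|\bar Z-\bar z\|^2\le1/n$. So the excess risk is at most $(\varepsilon+n^{-1/2})/2$.

Replacing one sample moves $W$ by at most $4/(n(\|\bar Z\|+\varepsilon))$. Hence
$$|L_\mu-L_n|\le\mathbb E\,\frac2{n(\|\bar Z\|+\varepsilon)}.$$
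If $\|\bar z\|\le1/2$, this gap is at most $2/(n\varepsilon)$ and $L_\mu\in[1/4,3/4]$. Otherwise $\Pr(\|\bar Z\|<1/4)\le16/n$, so the gap is at most $40/n$, and all losses lie in $[\varepsilon/4,1-\varepsilon/4]$. In both cases, (2) gives $\mathcal I_1=d_{\rm JS}(L_n\|L_\mu)\le C/(n\varepsilon)^2$.

For the second learner, apply the same rule to the first $\lceil\varepsilon^{-2}\rceil$ samples. Its excess risk is at most $\varepsilon$. Each used index contributes at most $\log2$ to either information sum, and the other indices contribute zero. □

### B.10. Proof of Corollary 3.5

Write $B=d_{\rm JS}^{-1}(L_n,\mathcal I_\bullet)$.

*Upper bounds.* By (1) and (2), an $\varepsilon$-learner satisfies $B-L^*\le\varepsilon+2\sqrt{2\mathcal I_\bullet}$. Apply Theorem 3.3 with $\varepsilon=r_q\log^2n$. Apply Proposition 3.4 with $\varepsilon=2/\sqrt n$ for $\mathcal R_1$, and with $\varepsilon=n^{-1/4}$ for $\mathcal R_{\rm hyp}$.

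*Lower bounds.* Since $B\ge L_\mu$, the quantity $\mathcal R_1$ is at least the minimax excess risk. This is $\Omega(n^{-1/2})$, by the standard two-point argument on $\{\pm e_1\}$ with means $\pm c\,e_1/\sqrt n$.

For the other measures, fix a learner and put $\varepsilon=\max\{\sup_\mu(B-L^*),2/\sqrt n\}$. We may assume $\varepsilon\le1/16$. By (1), the learner is an $\varepsilon$-learner. Since $B\le9/16<1$, continuity gives $\mathcal I_\bullet=d_{\rm JS}(L_n\|B)$. Also
$$L_n\ge\tfrac12(1-\mathbb E\|\bar Z\|)\ge L^*-\frac1{2\sqrt n},$$
so $0\le B-L_n\le2\varepsilon$.

If $\|\bar z\|\le3/4$, then $B\ge L^*\ge1/8$, and (2) gives $\mathcal I_\bullet\le C\varepsilon^2$. Under the prior of Appendix B.2, Markov's inequality gives $\Pr(\|\bar z\|>3/4)\le C\varepsilon^2$, and $\mathcal I_\bullet\le\log2$ always. The prior average of $\mathcal I_\bullet$ is therefore at most $C\varepsilon^2$.

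Comparing this with Theorem 3.2 gives $\varepsilon\ge c\,r_q$ for $\bullet=q$, and $\varepsilon\ge c\,n^{-1/4}$ for $\bullet=\mathrm{hyp}$. For large $n$ these values exceed $2/\sqrt n$, so they bound $\sup_\mu(B-L^*)$ itself. □
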